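# The Price of Randomizing after Planning in Markov Decision Processes with Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent controls a known, uniformly ergodic Markov decision process (MDP) whose rewards are fixed in advance by an opponent and fully observed after each step. The Lazy FPL algorithm of Yu, Mannor, and Shimkin solves the empirical MDP and then adds noise to the optimal action values. We find the best regret that this design allows when updates occur at predetermined, regularly spaced times, possibly at every step. On one MDP with five states, every choice of noise has worst-case regret $\Omega(T/\log T)$ over $T$ steps, however the noise is correlated across steps, states, and actions. In particular, the polynomial rate stated for Lazy FPL does not hold. The bound is tight: drawing the exponent of the noise amplitude at random, once per phase, gives regret $O(T/\log T)$ in every uniformly ergodic MDP, in expectation and almost surely. For MDPs with $H$ layers and random restarts, the best rate with a known horizon is $\Theta(T^{H/(H+1)})$. This last lower bound also covers rules that use the optimal action values at the current state in an arbitrary way.

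*Key words:* Markov decision processes; online learning; follow the perturbed leader; lower bounds

## 1. Introduction

Following the perturbed leader (FPL) is the oldest way to obtain vanishing regret (Hannan [8], Kalai and Vempala [11]). The decision maker adds noise to the cumulative reward of each action and picks the largest sum. Noise of amplitude $\sqrt T$ gives cumulative regret $O(\sqrt T)$, which is optimal.

In an MDP with arbitrarily varying rewards, the noise can enter in two places. One may perturb the rewards and then plan. Alternatively, one may plan with the unperturbed rewards and then randomize, using the optimal action values at the current state. The second order is the familiar one in reinforcement learning, where it underlies Boltzmann and $\epsilon$-greedy action selection. It is also the order used by the Lazy FPL algorithm of Yu et al. [15]. The following example shows the difficulty that it creates.

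**Example 1.1 (Two Consecutive Decisions).** Suppose that the action at state $i$ affects how often state $j$ is visited. At $j$, the agent sometimes takes the action that trails in cumulative reward. It loses while that action falls further behind, and recovers the loss when the action catches up. Neither movement changes the optimal value of $j$, so the decision at $i$ ignores both. By varying the rewards at $i$, the opponent can send the agent to $j$ often while it is losing and rarely while it is recovering.

The learning problem itself is well understood. Even-Dar et al. [7] obtain regret $O(\sqrt T)$ under a mixing assumption by giving each state the action values of the agent's *current* policy. Dick et al. [6] obtain this order by optimizing over stationary distributions. Perturbing before planning also gives square-root regret in episodic models (Wang and Dong [14], Dai et al. [5]). For perturbing after planning, Yu et al. [15, Proposition 4.1] state a bound of order $T^{3/4+\epsilon}\log T$. They attribute the larger exponent to infrequent updates and leave the best rate open.

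We show that the order of planning and randomization is itself the obstacle, and we determine its cost. Our contributions are the following.

- A lower bound of $\Omega(T/\log T)$ on a fixed five-state MDP, for regular update schedules. It holds for every joint law of the noise. It also holds for arbitrary local rules that keep one random stationary policy through each phase of at least six steps.
- A matching upper bound for every uniformly ergodic MDP, obtained by randomizing one parameter of Lazy FPL.
- The exact exponent $H/(H+1)$ for local rules in MDPs with $H$ layers and restarts. Each additional layer raises the exponent.

Several ingredients have precedents. Hart and Mas-Colell [9] identified integrability as a condition for regret-based strategies. Barakat et al. [2] and Soleymani et al. [13] use closed loops in a nonintegrable field to force linear regret on gradient descent. In our setting, hidden correlated noise can make every loop nearly harmless, so the lower bound must combine loops of all sizes. The upper bound is a form of the logarithmic cutoff device of analysis. The layered algorithm combines the smoothed-maximum view of FPL (Abernethy et al. [1]) with a separation of time scales, as in Borkar [3]. The exponent $H/(H+1)$ also appears in an upper bound of Hou [10] for multistage systems with bandit feedback, whereas here all rewards are observed.

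We define the model and the class of rules in §2. Section 3 gives the lower bounds. Section 4 presents the algorithm with a random noise scale, and §5 treats layered MDPs. We conclude in §6. The lemmata are proved in the appendix.

## 2. Problem definition

The MDP $(S,A,P)$ is finite and known. At step $t=0,1,\dots$, the agent sees the state $s_t$, chooses an action $a_t$, receives $r_t(s_t,a_t)$, and observes the whole function $r_t:S\times A\to[0,1]$. We write $R_t=\sum_{k<t}r_k$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the MDP and, in §4, on the exponent of the phase lengths. Logarithms are natural.

### 2.1. Assumptions

We keep the two assumptions of Yu et al. [15].

**Assumption 2.1 (Uniform Ergodicity).** Each stationary policy $\mu$ has a unique stationary state-action distribution $\pi(\mu)$. There is a $\gamma$ such that, under every $\mu$ and from every initial state, the law of $(s_t,a_t)$ is within $2e^{1-t/\gamma}$ of $\pi(\mu)$ in the $1$-norm.

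**Assumption 2.2 (Oblivious Opponent).** The sequence $r_0,r_1,\dots$ is fixed before play. It may depend on the agent's algorithm, but not on the outcomes of its random draws.

For $r\in\mathbb R^{S\times A}$, let $(\lambda(r),h(r))$ solve the optimality equation

$$\lambda+h(s)=\max_{a\in A}Q(s,a),\qquad Q(s,a)=r(s,a)+\sum_{s'}P(s'\mid s,a)h(s'),\tag{1}$$

with $h=0$ at a fixed reference state. The *gap function* of $r$ is
$$Y(r)(s,a)=\lambda+h(s)-Q(s,a).$$
It is nonnegative and vanishes at some action in each state. We use the following standard facts.

**Lemma 2.1 (Gaps).** *Under Assumption 2.1, Equation (1) has a unique normalized solution. For all reward functions $r,r'$ and stationary policies $\mu,\mu'$:*

1. $\|Y(r)-Y(r')\|_\infty\le C\|r-r'\|_\infty$;
2. $\langle r,\pi(\mu)\rangle=\lambda(r)-\langle Y(r),\pi(\mu)\rangle$;
3. $\|\pi(\mu)-\pi(\mu')\|_1\le C\max_s\|\mu(s)-\mu'(s)\|_1$.

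### 2.2. Regret

By part 2 of the lemma, $\lambda(R_T)=\max_\mu\langle R_T,\pi(\mu)\rangle$. We define the regret and its worst-case expectation by

$$\mathrm{Reg}_T=\lambda(R_T)-\sum_{t<T}r_t(s_t,a_t),\qquad W_T=\sup_{r_0,\dots,r_{T-1}}\mathbb E\,\mathrm{Reg}_T .$$

Thus $\mathrm{Reg}_T/T$ is the steady-state regret of [15]. Under Assumption 2.1, the other two notions of regret in that paper differ from it by at most $C/T$. Our results therefore hold for all three.

### 2.3. Lookahead rules

Time is divided into predetermined intervals $\tau_1,\tau_2,\dots$, called phases. Let $t_m$ be the first step of $\tau_m$. Put $\hat r_m=R_{t_m}/\max(t_m,1)$, and let $\lambda_m,h_m,Q_m$ be given by Equation (1) for $\hat r_m$.

**Definition 2.1 (Lookahead Rule).** A *lookahead rule* draws a random seed $\omega$ before play. At step $t\in\tau_m$, given the seed and the history, it draws $a_t$ from a distribution

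$$f_t\big(\omega,\ s_t,\ \lambda_m,\ h_m,\ Q_m(s_t,\cdot)\big).$$

The law of the seed and the measurable functions $f_t$ are arbitrary, and may depend on $P$ and on the horizon. We distinguish two subclasses.

- In a *perturbation rule*, the seed is an array $(n_t(s,a))_{t,s,a}$ with any joint law. The action $a_t$ maximizes $Q_m(s_t,a)+n_t(s_t,a)$, with ties resolved in a fixed order.
- In a *phase-stationary rule*, $f_t$ is the same function for all $t$ in a phase.

Lazy FPL can be written in either form. A phase-stationary rule need not favor actions with larger values.

**Definition 2.2 (Regular Partition).** The partition is *regular at $T$* if the phases that meet $[T/2,T)$ have nondecreasing lengths, all in $[b,2b]$ for some integer $1\le b\le T^{3/4}$.

Updating at every step is regular. So is $|\tau_m|=\lceil m^\beta\rceil$ with $0<\beta\le1$, for all large $T$. Lazy FPL uses $\beta=1/3-\epsilon$.

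## 3. Counterexamples

Both examples have states $0,1,\dots,n$ and two actions, *stop* ($a=0$) and *advance* ($a=1$). With probability $1/2$, the next state is uniform over all $n+1$ states. Otherwise, stopping leads to state $0$, and advancing leads to the *successor* of the current state. State $0$ is its own successor. The random restarts ensure Assumption 2.1.

**Example 3.1 (Ring).** Here $n=4$, and the successors are $1\to2\to3\to4\to1$.

**Example 3.2 (Ladder of Depth $H$).** Here $n=H$, and the successors are $1\to2\to\cdots\to H\to0$.

**Theorem 3.1 (Lower Bounds).** *The following bounds hold for all large $T$ and all lookahead rules whose partition is regular at $T$. The constant $c$ and the threshold on $T$ depend only on the MDP.*

*(a) On the ring, $W_T\ge cT/\log T$ for every perturbation rule, and for every phase-stationary rule with $b\ge6$.*

*(b) On the ring, $W_T\ge cT\exp(-2\sqrt{\log T})$ for every lookahead rule.*

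*(c) On the ladder of depth $H$, $W_T\ge cT^{H/(H+1)}$ for every lookahead rule.*

**Remark 3.1.** Part (a) contradicts Proposition 4.1 of [15] for $\epsilon<1/4$. That paper computes $(\lambda_m,h_m)$ by a linear program. On the ring, its only solution is the solution of Equation (1), because every policy has a stationary distribution that charges every state. The discrepancy can be traced to Equation (39) of [15]. For noise uniform on $[-1/\zeta,1/\zeta]$, the factor $\zeta/4$ there should be $\zeta^2/8$. The cost of randomization in Lemma 4.5 of [15] is then of order $1/\zeta$ per step, rather than $1/\zeta^2$.

### 3.1. Reward sequences

We construct rewards for which the solution of Equation (1) never changes. Fix $T$ and a rule, and put

$$N=\Big\lfloor \frac{T}{16b}\Big\rfloor,\qquad N_0=\lfloor N/2\rfloor,\qquad \varepsilon=\frac{W_T}{bN}+\frac1N .$$

Constant rewards show that $W_T\ge0$. For large $T$, we have $bN\ge T/32$ and $N\ge T^{1/4}/32$. Our task is to bound $\varepsilon$ from below.

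Take $2N$ consecutive phases inside $[T/2,T)$, and renumber them $0,\dots,2N-1$. The last $N$ are the *test phases*. Give each step $t\in\tau_m$ the weight $v_t=1/|\tau_m|$. When treating a phase-stationary rule with $b\ge6$, instead give weight zero to the first three steps of each phase and weight $1/(|\tau_m|-3)$ to the others. In both cases, the weights in a phase sum to one and $v_t\le2/b$.

A *path* is a sequence $x_0=0,x_1,\dots,x_{2N}$ in $\mathbb Z^S$ with $\|x_{m+1}-x_m\|_\infty\le1$. Given a path, set

$$y_m(s,0)=\max(x_m(s),0),\qquad y_m(s,1)=\max(-x_m(s),0),$$

and define

$$r_t=\frac12-\frac b4\,v_t\,(y_{m+1}-y_m)\quad\text{for }t\in\tau_m.$$

At all other steps, let $r_t\equiv1/2$. These rewards lie in $[0,1]$.

We have $R_{t_m}=t_m/2-(b/4)y_m$ and $\min_a y_m(s,a)=0$. Hence $\lambda_m=1/2$ and $h_m=0$, and in the same way $\lambda(R_T)=T/2$. At state $s$, the rule therefore sees only $x_m(s)$.

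Let $p_t^s(x)$ be its probability of advancing at step $t\in\tau_m$ when $x_m(s)=x$. This probability depends on the seed. For integers $x\ge0$ and $\ell\ge1$, define

$$Z_t^s(x)=1-p_t^s(x)+p_t^s(-x),\qquad z_t^s(\ell)=\frac1\ell\sum_{x=0}^{\ell-1}Z_t^s(x).$$

For $x>0$, the quantity $Z_t^s(x)$ adds the probabilities of taking the trailing action at $x$ and at $-x$. Always $Z_t^s(0)=1$ and $0\le Z_t^s\le2$. For a perturbation rule, $p_t^s$ is nondecreasing, so $Z_t^s\le1$.

Given the seed and the path, let $d_t(s)$ be the probability that $s_t=s$. Let $e_t(s)\in[-1,1]$ be the mean of $y_{m+1}(s,a)-y_m(s,a)$ under the action distribution at $s$. Then

$$\mathbb E\,\mathrm{Reg}_T=\frac b4\sum_{m=0}^{2N-1}\sum_{t\in\tau_m}v_t\,\mathbb E\sum_s d_t(s)e_t(s).\tag{2}$$

The values of $e_t(s)$ follow from the definition of $y_m$.

- If coordinate $s$ does not move, then $e_t(s)=0$.
- An *outward* move, from $x\ge0$ to $x+1$ or from $-x$ to $-x-1$, gives $1-p_t^s(x)$ or $p_t^s(-x)$, respectively. Both values are nonnegative, and their sum is $Z_t^s(x)$.
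- The two *inward* moves, from $x\ge1$ and from $-x$, give values whose sum is $-Z_t^s(x)$.

For random variables $X_t$, write

$$\overline{\mathbb E}[X_t]=\frac1N\sum_{m=N}^{2N-1}\sum_{t\in\tau_m}v_t\,\mathbb E X_t,\qquad \delta_s(\ell)=\overline{\mathbb E}[z_t^s(\ell)].$$

Consider a random path, independent of the seed, with no inward move before phase $N-3$. The phases before the test phases contribute at least $-3$ to the double sum in Equation (2). Consequently,

$$\overline{\mathbb E}\Big[\sum_s d_t(s)e_t(s)\Big]\le4\varepsilon.\tag{3}$$

We also have

$$\big|\overline{\mathbb E}[z^s_{t-k}(\ell)]-\delta_s(\ell)\big|\le C/N\le C\varepsilon,\qquad k=1,2,3.\tag{4}$$

For the first choice of weights, this holds because the weights are monotone over the test phases and at most one. For the second choice, $t-k$ and $t$ lie in the same phase whenever $v_t>0$, so the difference is zero.

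### 3.2. Comparing scales

On the ladder, call $(i,j)$ a *linked pair* if $1\le i<H$ and $j=i+1$, and put $g=1$. On the ring, the linked pairs are $(1,3),(3,1),(2,4),(4,2)$, and $g=2$. In both cases, $g$ advances lead from $i$ to $j$.

The next lemma says that a rule with small regret must follow a large lead and ignore a small one. Its third part quantifies Example 1.1.

**Lemma 3.1 (Three Tests).** *Let $s\ne0$, let $(i,j)$ be a linked pair, and let $1\le\ell,\ell'\le N_0$. Then*

$$\delta_s(\ell)\le C\varepsilon N/\ell,\tag{5}$$

$$\delta_s(\ell)\ge1-C\varepsilon\ell,\tag{6}$$

$$\Big|\overline{\mathbb E}\big[(1-z^i_{t-g}(\ell'))\,z^j_t(\ell)\big]\Big|\le C\,\frac{\varepsilon(\ell+\ell')+1}{\ell}.\tag{7}$$

It follows that randomization at one state forces randomization on a larger scale upstream.

**Proposition 3.1 (Propagation).** *Let $\kappa=1$ in the cases of Theorem 3.1(a), and $\kappa=2$ otherwise. For every linked pair $(i,j)$ and $1\le\ell\le\ell'\le N_0$,*

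$$\delta_j(\ell)\le\kappa\,\delta_i(\ell')+C\,\frac{\varepsilon\ell'+1}{\ell}.\tag{8}$$

**Proof of Proposition 3.1.** By Equation (7),

$$\delta_j(\ell)\le\overline{\mathbb E}\big[z^i_{t-g}(\ell')z_t^j(\ell)\big]+C(\varepsilon\ell'+1)/\ell .$$

We have $z_t^j\le2$ for every rule and $z_t^j\le1$ for a perturbation rule. Together with Equation (4), this proves the claim in those two cases.

Now consider a phase-stationary rule on the ring with $b\ge6$. Here $z_{t-g}=z_t$ whenever $v_t>0$. The pair $(j,i)$ is also linked. Equation (7), with both the states and the scales exchanged, gives

$$\overline{\mathbb E}\big[z^j_t(\ell)z_t^i(\ell')\big]\le\delta_i(\ell')+C(\varepsilon\ell'+1)/\ell'.$$

The two displays prove Equation (8) with $\kappa=1$. □

**Proof of Theorem 3.1.** Let $K\ge2$ and $D\ge1$ be integers with $K^D\le N_0$. Let $j_1,\dots,j_D$ be nonzero states such that each $(j_{k+1},j_k)$ is linked. Such a sequence exists on the ladder for $D=H$. On the ring it exists for every $D$, by alternating between states $1$ and $3$.

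Apply Equation (6) at scale $K$, then Equation (8) at the scales $K,K^2,\dots,K^D$, and finally Equation (5). We obtain

$$1-C\varepsilon K\le\delta_{j_1}(K)\le C\sum_{k=1}^{D-1}\kappa^{k-1}\big(\varepsilon K+K^{-k}\big)+C\kappa^{D-1}\frac{\varepsilon N}{K^D}.$$

There is an integer $K_0$, depending only on the MDP, such that $C\sum_{k\ge1}2^{k-1}K^{-k}\le1/2$ for $K\ge K_0$. For such $K$,

$$\varepsilon\ge\frac{c}{D\,\kappa^D\,(K+N/K^D)}.\tag{9}$$

For (a), take $K=K_0$ and $D=\lfloor\log N_0/\log K\rfloor$. Then $N/K^D\le3K$, and Equation (9) gives $\varepsilon\ge c/\log N$.

For (b), take $K=\lceil e^{\sqrt{\log N}}\rceil$ and define $D$ in the same way. Then $D\le\sqrt{\log N}$, and Equation (9) gives $\varepsilon\ge c\,e^{-2\sqrt{\log N}}$.

For (c), take $D=H$ and $K=\lfloor N^{1/(H+1)}\rfloor$. Equation (9) gives $\varepsilon\ge cN^{-1/(H+1)}$.

Each of these bounds exceeds $2/N$ when $T$ is large. Hence $W_T\ge bN\varepsilon/2\ge T\varepsilon/64$. The claims follow because $N\le T$. □

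**Remark 3.2 (The Noise Must Have No Typical Size).** Consider a perturbation rule on the ring, and put
$$\theta_t^s=\frac{4t_m}{b}\,|n_t(s,0)-n_t(s,1)|.$$
Then $Z_t^s(x)$ equals one for $x<\theta_t^s$ and zero for $x>\theta_t^s$. Thus $z_t^s(\ell)-z_t^s(4\ell)$ is always nonnegative, and it is at least $1/2$ when $\ell\le\theta_t^s<2\ell$. Summing Equation (8) over the four linked pairs gives

$$\sum_{s=1}^4\overline{\mathbb E}\big[\mathbf 1\{\ell\le\theta_t^s<2\ell\}\big]\le C(\varepsilon+1/\ell)\qquad\text{for }4\ell\le N_0.$$

A rule with small average regret can therefore put only little probability on each such range with $\ell$ large. The noise of [15] puts constant probability on the range with $\ell=\lceil\sqrt T/b\rceil$, so its worst-case average regret does not vanish. The inequality suggests making the logarithm of the amplitude uniform.

## 4. Follow the leader with a random noise scale

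We now show that the rate in Theorem 3.1(a) is attained in every uniformly ergodic MDP.

### 4.1. Algorithm description

Lazy FPL uses noise of amplitude about $t_m^{-1/2}$. We replace the exponent $1/2$ by a random variable. Fix $\beta\in(0,1]$, and let $|\tau_m|=\lceil m^\beta\rceil$ for $m=1,2,\dots$.

**Algorithm 1 (Random-Scale Lazy FPL)**

1. (*Initialize.*) Act uniformly at random in the first two phases.
2. (*Update.*) At the start of phase $m\ge3$, compute $Q_m$ from Equation (1). Draw $U_m$ uniformly from $[0,1/2]$.
3. (*Perturb.*) At each step $t\in\tau_m$, draw $\xi_t$ uniformly from $[-1,1]^A$ and choose
$$a_t=\arg\max_{a\in A}\big\{Q_m(s_t,a)+t_m^{-U_m}\xi_t(a)\big\}.$$

All draws are independent. The algorithm can be written both as a perturbation rule and as a phase-stationary rule. It solves one MDP per phase and does not use the horizon. Holding $U_m$ fixed through the phase makes successive decisions use the same scale.

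### 4.2. Results

**Theorem 4.1 (Regret of Random-Scale Lazy FPL).** *Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies $W_T\le CT/\log T$ for all $T\ge2$. Moreover, for every reward sequence,*

$$\limsup_{T\to\infty}\frac{\log T}{T}\,\mathrm{Reg}_T\le C\quad\text{with probability }1.$$

Given a gap function $Y$ and a scale $L>0$, let $\sigma_L^Y$ be the stationary policy that maximizes $L\xi(a)-Y(s,a)$ at state $s$, with $\xi$ uniform on $[-1,1]^A$. Put $F_L(Y)=\pi(\sigma_L^Y)$.

**Lemma 4.1 (One Scale).** *If $Y(s,a)>2L$, then $F_L(Y)(s,a)=0$. For gap functions $Y,Y'$, both $\max_s\|\sigma_L^Y(s)-\sigma_L^{Y'}(s)\|_1$ and $\|F_L(Y)-F_L(Y')\|_1$ are at most $C\|Y-Y'\|_\infty/L$.*

Let $Y_m=Y(R_{t_m})=t_mY(\hat r_m)$. In phase $m\ge3$, the algorithm follows $\sigma_L^{Y_m}$ with $L=t_m^{1-U_m}$. This scale has density $q_m(L)/L$, where

$$q_m(L)=\frac2{\log t_m}\,\mathbf 1\{\sqrt{t_m}\le L\le t_m\}.$$

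Define

$$\bar F_m(Y)=\int F_L(Y)\,q_m(L)\,\frac{dL}L,\qquad \Psi_m(Y)=\langle Y,\bar F_m(Y)\rangle .$$

After averaging over scales, the stationary distribution is nearly the gradient of $\Psi_m$.

**Lemma 4.2 (Approximate Potential).** *For $m\ge3$,*

$$\langle Y_{m+1}-Y_m,\bar F_m(Y_m)\rangle\le\Psi_m(Y_{m+1})-\Psi_m(Y_m)+\frac{C|\tau_m|}{\log t_m}.$$

**Proof of Theorem 4.1.** We may assume that $T$ is large. Let $M$ be the number of phases completed by time $T$. Then $M\le CT^{1/(1+\beta)}$, and every phase begun by time $T$ has length at most $C\sqrt T$. Let $G_m$ be the reward collected in phase $m$, and let $\bar G_m$ be its conditional expectation given the history before $U_m$ is drawn.

*Step 1: Reduction to gaps.* Given $U_m$, the policy is stationary throughout the phase. Assumption 2.1 and part 2 of Lemma 2.1 give

$$\begin{aligned}\bar G_m&\ge\langle R_{t_{m+1}}-R_{t_m},\bar F_m(Y_m)\rangle-C\\&=\lambda(R_{t_{m+1}})-\lambda(R_{t_m})-\langle Y_{m+1}-Y_m,\bar F_m(Y_m)\rangle-C .\end{aligned}$$

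Splitting the phases at time $\sqrt T$ shows that $\sum_{m=3}^M|\tau_m|/\log t_m\le CT/\log T$. The first two phases and the unfinished phase cost at most $C\sqrt T$. Summing over $m$ and using Lemma 4.2, we obtain

$$\mathrm{Reg}_T\le\sum_{m=3}^M\big[\Psi_m(Y_{m+1})-\Psi_m(Y_m)\big]+\sum_{m=3}^M(\bar G_m-G_m)+\frac{CT}{\log T}.\tag{10}$$

*Step 2: The potential terms.* Lemma 4.1 gives $0\le\langle Y,F_L(Y)\rangle\le2L$. In the first sum of Equation (10), drop the nonpositive term $-\Psi_3(Y_3)$ and group the terms with the same argument. That sum is then at most

$$2\int_1^T\Big[q_M(L)+\sum_{m=3}^{M-1}\big(q_m(L)-q_{m+1}(L)\big)^+\Big]\,dL .$$

For fixed $L$, the sequence $q_m(L)$ is positive exactly when $L\le t_m\le L^2$, and it decreases over that range. The bracket therefore equals $\max_{3\le m\le M}q_m(L)$, which is at most $2/\log\max(L,2)$. The integral is at most $CT/\log T$.

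*Step 3: Fluctuations.* The second sum in Equation (10) has mean zero, which proves the bound on $W_T$. Its terms are martingale differences bounded by $|\tau_m|$, and $\sum_{m\le M}|\tau_m|^2\le CT^{3/2}$. By the Hoeffding–Azuma inequality [4, Appendix A], the sum exceeds $T^{4/5}$ with probability at most $\exp(-cT^{1/10})$. The Borel–Cantelli lemma gives the almost-sure bound. □

## 5. Layered decision processes

On the ring, Proposition 3.1 can be applied indefinitely. If influence passes through only a bounded number of states, a polynomial rate becomes possible.

**Definition 5.1 (Layered MDP with Restarts).** An MDP has *$H$ layers and restarts* if $S$ is partitioned into $S_1,\dots,S_H$ and

$$P(\cdot\mid s,a)=\rho\,\nu+(1-\rho)P'(\cdot\mid s,a),$$

where $\rho\in(0,1]$, $\nu$ is a fixed distribution, and the kernel $P'$ has the following properties. For $s\in S_k$ with $k<H$, it is supported on $S_{k+1}\cup\dots\cup S_H$. For $s\in S_H$, it is supported on $S_H$ and does not depend on the action.

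Such an MDP satisfies Assumption 2.1. The ladder is an example, with $S_k=\{k\}$ for $k<H$ and $S_H=\{H,0\}$.

**Algorithm 2 (Layered FPL)**

1. (*Initialize.*) Given $T$, put $K=T^{1/(H+1)}$ and $L_k=K^{H+1-k}$ for $0\le k\le H$.
2. (*Update.*) At each step $t$, compute $Y_t=Y(R_t)$.
3. (*Perturb.*) If $s_t\in S_k$, choose the action that maximizes $L_k\xi_t(a)-Y_t(s_t,a)$, with $\xi_t$ drawn independently and uniformly from $[-1,1]^A$.

This is a perturbation rule with phases of length one.

**Theorem 5.1 (Regret of Layered FPL).** *In every MDP with $H$ layers and restarts, and under Assumption 2.2, Algorithm 2 satisfies $W_T\le CT^{H/(H+1)}$.*

By Theorem 3.1(c), no lookahead rule with a regular partition has a better rate on this class.

**Proof.** Let $\sigma_t$ be the policy used at step $t$. Let $\pi_t$ be its stationary state distribution, and let $d_t$ be the law of $s_t$. By Lemmas 2.1 and 4.1, $\|Y_{t+1}-Y_t\|_\infty\le C$ and

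$$\|\sigma_{t+1}(s)-\sigma_t(s)\|_1\le C/L_k\le C/K\quad\text{for }s\in S_k.\tag{11}$$

*Step 1: Reduction to gaps.* The restarts and part 3 of Lemma 2.1 give
$$\|d_{t+1}-\pi_{t+1}\|_1\le(1-\rho)\|d_t-\pi_t\|_1+C/K.$$
Hence $\sum_{t<T}\|d_t-\pi_t\|_1\le CT/K$. By part 2 of Lemma 2.1,

$$\mathbb E\,\mathrm{Reg}_T\le\sum_s\sum_{t<T}\pi_t(s)\,\big\langle\sigma_t(s),\,Y_{t+1}(s,\cdot)-Y_t(s,\cdot)\big\rangle+CT/K.\tag{12}$$

*Step 2: The weight of a state changes slowly.* Fix $s\in S_k$. Under a stationary policy $\sigma$, the stationary state distribution is $\rho\sum_{n\ge0}(1-\rho)^n\nu(P'_\sigma)^n$. Its value at $s$ depends only on the actions in the layers before $S_k$. Apply part 3 of Lemma 2.1 to $\sigma_t$ and to the policy that agrees with $\sigma_{t+1}$ on those layers and with $\sigma_t$ elsewhere. Equation (11) gives

$$|\pi_{t+1}(s)-\pi_t(s)|\le C/L_{k-1}.$$

*Step 3: Summation by parts.* The function $\phi(y)=\mathbb E\max_a\{L_k\xi(a)-y(a)\}$ is convex, and $-\sigma_t(s)$ is a subgradient at $Y_t(s,\cdot)$. Put $\phi_t=\phi(Y_t(s,\cdot))$. Then $|\phi_t|\le L_k$, because the smallest gap at $s$ is zero. The subgradient inequality at $Y_{t+1}(s,\cdot)$ and Equation (11) yield

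$$\big\langle\sigma_t(s),\,Y_{t+1}(s,\cdot)-Y_t(s,\cdot)\big\rangle\le\phi_t-\phi_{t+1}+C/K .$$

Multiply by $\pi_t(s)$ and sum by parts. By Step 2, state $s$ contributes at most

$$L_k\big(2+CT/L_{k-1}\big)+CT/K$$

to Equation (12). Since $L_k\le T/K$ and $L_k/L_{k-1}=1/K$, this is at most $CT/K=CT^{H/(H+1)}$. □

## 6. Conclusions

Adding noise to the optimal action values can give vanishing average regret in every uniformly ergodic MDP. With regular updates, the best general guarantee is of order $1/\log T$. On a fixed five-state MDP, an average regret of $\eta$ therefore takes $\exp(\Theta(1/\eta))$ steps with this design, whereas $O(1/\eta^2)$ steps suffice with other algorithms [7]. In layered MDPs with restarts, the number of layers sets the worst-case exponent.

One gap remains. For lookahead rules outside the two classes of Theorem 3.1(a), we have shown only that the best regret on the ring lies between $cTe^{-2\sqrt{\log T}}$ and $CT/\log T$. Our lower bounds also do not cover rules that remember earlier action values or use the realized trajectory, such as the Q-learning variant in [15].

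## Appendix. Proofs

**Proof of Lemma 2.1.** Under Assumption 2.1, every stationary policy has a single recurrent class. The optimality equation of a finite MDP with this property has a solution (Puterman [12, §8.4]).

For any solution, average the definition of $Y$ under $\pi(\mu)$. The terms in $h$ cancel by stationarity, which proves part 2. In particular, $\lambda=\max_\mu\langle r,\pi(\mu)\rangle$ is unique.

Let $h,h'$ be two solutions, with greedy deterministic policies $\mu,\mu'$. Then $u=h-h'$ satisfies $P_{\mu'}u\le u\le P_\mu u$. The set of maximizers of $u$ is thus closed under $\mu$, and the set of minimizers is closed under $\mu'$. If $u$ were not constant, combining the two policies would give a policy with two disjoint closed sets. Hence $u$ is constant, and the normalization makes it zero.

For a deterministic policy $\mu$, the normalized solution of $\lambda+h=r_\mu+P_\mu h$ is linear in $r$. It solves Equation (1) on a closed convex polyhedron of reward functions. These finitely many polyhedra cover $\mathbb R^{S\times A}$, and the solutions agree where they overlap. Therefore $Y$ is continuous and piecewise linear, which proves part 1.

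For part 3, let $\pi,\pi'$ be the two stationary state distributions, and put $u=\pi'(P_{\mu'}-P_\mu)$. Then $\pi'-\pi=\sum_{k\ge0}uP_\mu^k$. The entries of $u$ sum to zero, so Assumption 2.1 gives $\|uP_\mu^k\|_1\le2e^{1-k/\gamma}\|u\|_1$. Finally, $\|u\|_1\le\max_s\|\mu(s)-\mu'(s)\|_1$, and passing to state-action distributions adds at most this same maximum. □

**Proof of Lemma 3.1.** Coordinates that are not mentioned stay at zero, and all random choices below are independent. Put $w=1/(2(n+1))$, so that $d_t(s)\ge w$ for $t\ge1$.

*Equation (5).* Choose a phase $m_0$ uniformly from $\{0,\dots,2N-1\}$. From that phase on, move coordinate $s$ outward in every phase, in a direction chosen by one fair coin. All values $e_t(s)$ are nonnegative. For each test phase $m$ and each $0\le x<\ell$, we have $m-m_0=x$ with probability $1/(2N)$. Equation (3) gives $w\ell\,\delta_s(\ell)/(4N)\le4\varepsilon$.

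*Closing and opening a state.* To *close* a nonzero state $s$, hold its coordinate at $-X$, with $X$ uniform on $\{0,\dots,N_0-1\}$. To *open* it, hold the coordinate at $X$. Averaged over $X$, the probability of advancing at a closed state, or of stopping at an open state, is at most $z_t^s(N_0)$. By Equations (4) and (5),

$$\overline{\mathbb E}[z_{t-k}^s(N_0)]\le C\varepsilon\quad\text{for }k=1,2,3.\tag{13}$$

The two remaining paths are periodic from phase $N-3$ on, with a uniformly random offset. Before that phase, each coordinate moves outward to its starting position. There is enough time because $N_0\le N-3$. Thus Equation (3) applies.

Write $p_t(s)$ for the probability of advancing at $s$ along the path. If $s'\ne0$ is the successor of $s$, then

$$d_t(s')=w+\tfrac12d_{t-1}(s)p_{t-1}(s).\tag{14}$$

A state with no predecessor has $d_t=w$.

*Equation (6).* Close the predecessor of $s$, if there is one. By Equations (13) and (14), $\overline{\mathbb E}|d_t(s)-w|\le C\varepsilon$.

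For $1\le x<\ell$, let coordinate $s$ travel back and forth between $-x$ and $x$, with period $4x$. Fix $t$ and the seed. The sum of $e_t(s)$ over the $4x$ offsets is

$$\sum_{k=0}^{x-1}Z_t^s(k)-\sum_{k=1}^{x}Z_t^s(k)=1-Z_t^s(x).\tag{15}$$

Equation (3) now gives $1-\overline{\mathbb E}[Z_t^s(x)]\le C\varepsilon x$. This also holds for $x=0$. Averaging over $0\le x<\ell$ proves Equation (6).

*Equation (7).* Close the predecessor of $i$, if there is one. On the ring, also open the state between $i$ and $j$. The states involved are distinct. Apply Equation (14) at most three times and use Equation (13). This gives

$$\overline{\mathbb E}\,|d_t(i)-w|+\overline{\mathbb E}\,\big|d_t(j)-w_0-w_1p_{t-g}(i)\big|\le C\varepsilon,\tag{16}$$

where $(w_0,w_1)=(w,w/2)$ on the ladder and $(w_0,w_1)=(3w/2,w/4)$ on the ring.

Fix $0\le x<\ell'$ and an orientation $\iota\in\{-1,1\}$, and draw a fair sign $\chi$. Let the coordinates $(i,j)$ travel at unit speed around the rectangle

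$$(\iota x,0)\to(\iota x,\chi\ell)\to(-\iota x,\chi\ell)\to(-\iota x,0)\to(\iota x,0).$$

Pause for two phases before each of the two sides on which coordinate $j$ moves. The period is $J=2\ell+4x+4$. The pauses ensure that $p_{t-g}(i)=p^i_{t-g}(\iota x)$ whenever $j$ moves outward, and that $p_{t-g}(i)=p^i_{t-g}(-\iota x)$ whenever $j$ moves inward.

In Equation (3), replace $d_t(i)$ and $d_t(j)$ by their approximations from Equation (16). This costs at most $C\varepsilon$. Fix $t$ and the seed, sum over the $J$ offsets, and average over $\chi$. Using Equation (15) for state $i$, we obtain

$$w\big(1-Z_t^i(x)\big)+\frac{w_0+w_1p^i_{t-g}(\iota x)}2\sum_{k=0}^{\ell-1}Z_t^j(k)-\frac{w_0+w_1p^i_{t-g}(-\iota x)}2\sum_{k=1}^{\ell}Z_t^j(k).$$

The two sums differ by at most one, and
$$p^i_{t-g}(\iota x)-p^i_{t-g}(-\iota x)=\iota\big(1-Z^i_{t-g}(x)\big).$$
The expression is therefore within a constant of $\tfrac12\iota w_1\ell\,(1-Z^i_{t-g}(x))\,z_t^j(\ell)$. Equation (3) yields

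$$\iota\,\overline{\mathbb E}\big[(1-Z^i_{t-g}(x))\,z_t^j(\ell)\big]\le C(\varepsilon J+1)/\ell .$$

Average over $0\le x<\ell'$, and use both values of $\iota$. This proves Equation (7). □

**Proof of Lemma 4.1.** An action with gap zero has perturbed score at least $-L$. An action with gap greater than $2L$ has score below $-L$, so it is never chosen.

The two score vectors at $s$ are uniform on translates of a cube of side $2L$. Their laws differ by at most $|A|\,\|Y-Y'\|_\infty/L$ in the $1$-norm, and so do the laws of their maximizers. Part 3 of Lemma 2.1 gives the bound for $F_L$. □

**Proof of Lemma 4.2.** By the definition of $\Psi_m$,

$$\langle Y_{m+1}-Y_m,\bar F_m(Y_m)\rangle=\Psi_m(Y_{m+1})-\Psi_m(Y_m)-\big\langle Y_{m+1},\bar F_m(Y_{m+1})-\bar F_m(Y_m)\big\rangle .$$

We bound the last term one coordinate at a time. Since $\beta\le1$, part 1 of Lemma 2.1 gives
$$\|Y_{m+1}-Y_m\|_\infty\le C|\tau_m|\le C_1\sqrt{t_m}$$
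for a constant $C_1$. The right-hand side is at most $C_1L$ on the support of $q_m$.

Fix $(s,a)$ with $y=Y_{m+1}(s,a)>0$, and take $L$ in that support. If $y>(2+C_1)L$, then both $F_L(Y_{m+1})(s,a)$ and $F_L(Y_m)(s,a)$ vanish by Lemma 4.1. Otherwise, they differ by at most $C|\tau_m|/L$. The contribution of $(s,a)$ is therefore at most

$$\frac2{\log t_m}\int_{y/(2+C_1)}^\infty y\,\frac{C|\tau_m|}L\,\frac{dL}L=\frac{2C(2+C_1)|\tau_m|}{\log t_m}$$

in absolute value. This bound does not depend on $y$. Summing over $(s,a)$ proves the lemma. □
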